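# A Short Proof of the $O(n^3\log\log n/\log n)$ Time Bound for the All-Pairs Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Takaoka's theorem that the all-pairs shortest path problem with non-negative real edge costs can be solved deterministically in $O(n^3\log\log n/\log n)$ time on the conventional RAM. The algorithm for the underlying distance matrix multiplication (DMM) is a loop that stores its answers in a table and reuses them. It needs only sorting and binary search, and its correctness rests on one elementary lemma about scores in round-robin tournaments. The same loop finds the $k$ smallest sums for each entry of the product in $O(kn^3\log\log n/\log n)$ time.

## 1 Introduction

The all-pairs shortest path (APSP) problem asks for the distances between all pairs of vertices in a directed graph with $n$ vertices and non-negative real edge costs. Its core is distance matrix multiplication (DMM), that is, computing $c_{ij}=\min_r\{a_{ir}+b_{rj}\}$ from two real matrices $A$ and $B$. We work on the conventional RAM. Reals are added, subtracted and compared in unit time, and integers of $O(\log n)$ bits are used for arithmetic and addressing in unit time. Our bounds are deterministic and hold in the worst case.

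Fredman [6] gave the first $o(n^3)$ algorithm, and Takaoka [11] improved it. The bound $O(n^3\log\log n/\log n)$ is due to Takaoka [12], who simulates knockout tournaments inside machine words with several families of precomputed tables. Faster algorithms followed, including those of Zwick [15], Chan [2], [3] and Williams [14]. In 2026 Alman and Vassilevska Williams [1] obtained truly subcubic time, using randomization for real costs, and Chan, Itakura, Ma and Yu [4] did so deterministically. Simplified treatments for integer costs appear in [8] and [10]. These rest on an algorithm for computing selected entries of a matrix product, and are considerably more involved than the argument below.

The simplest earlier proof of Takaoka's bound that we know is Chan's [2], which gives the slightly better bound $O(n^3/\log n)$ without tables. It reduces DMM to reporting dominating pairs of points in high dimension. It then solves that problem by divide-and-conquer with median selection, and bounds a recurrence in the number of points and the dimension. Our proof has no geometric subproblem, no recursion and no recurrence to solve. It also needs none of the word-parallel operations of [12]. We attach to each row of $A$ a few small counters, called scores, and show that rows with equal scores attain their minima at the same indices. Few score vectors are possible, so almost every row can reuse the work done for an earlier one.

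Several ingredients are borrowed. Rewriting a comparison of sums as a comparison of differences is Fredman's trick [6]. Ranks in sorted lists of differences and table look-up are used in [11] and [12]. We multiply thin rectangular matrices as in [2], and grouping rows that behave alike is also the theme of [3]. Lemma 1 is a variant of the familiar fact that an acyclic orientation of a graph is determined by its out-degrees. Related counting labels for the regions of a hyperplane arrangement are the coarse types of [5] and the Pak–Stanley labels of [9]. Our contribution is to use the score vector as the table address, which we have not seen done for DMM.

Section 2 proves the lemma on scores, Section 3 gives the algorithm, and Section 4 bounds its time. This completes the proof for DMM. Section 5 includes the standard passage to APSP, Section 6 treats $k$ minima, and Section 7 closes with some remarks.

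## 2 Scores determine winners

Fix a real $(d,m)$-matrix $B$. Given a row $x=(x_1,\dots,x_d)$, we want $\min_r\{x_r+b_{rj}\}$ for each column $j$.

Regard $1,\dots,d$ as players, every two of whom play one match in each column. For $r<s$, player $r$ beats $s$ in column $j$ if $x_r+b_{rj}\le x_s+b_{sj}$, that is, if

$$x_r-x_s\le b_{sj}-b_{rj}. \tag{1}$$

Otherwise $s$ beats $r$. Thus the smaller sum wins, and ties go to the smaller index. The *winner* of column $j$ is the player who beats all the others there. It is the least index attaining the minimum that we want.

The *score* $\sigma_r(x)$ is the total number of matches that $r$ wins, over all $m$ columns. Write $\sigma(x)=(\sigma_1(x),\dots,\sigma_d(x))$. Each score is less than $dm$, so there are at most $(dm)^d$ score vectors.

**LEMMA 1** *If $\sigma(x)=\sigma(y)$, then every match has the same result under $x$ and under $y$. In particular, every column has the same winner.*

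*Proof.* Let $z=y-x$. If $z_r\le z_s$, then $y_r-y_s\le x_r-x_s$, so every match that $r$ wins against $s$ under $x$ is also won by $r$ under $y$.

Suppose that some match changes its result. Among the players who take part in a changed match, choose $r$ with the smallest $z_r$. Then every changed match of $r$ goes from a loss to a win, and there is at least one such match. Hence $\sigma_r(y)>\sigma_r(x)$, a contradiction. ∎

## 3 Algorithm by table look-up

The following algorithm multiplies an $(n,d)$-matrix $A$ by the $(d,m)$-matrix $B$. Its table $T$ has $(dm)^d$ entries. A score vector is used as an address by reading it as a $d$-digit number in base $dm$. Each entry is either empty or points to an ordinary array of $m$ indices.

**Algorithm S: Multiplication by scores**

1. For each pair $r<s$, sort the $m$ numbers $b_{sj}-b_{rj}$ into a list $F_{rs}$. Make all entries of $T$ empty.
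2. For $i=1,\dots,n$, let $x$ be row $i$ of $A$, and do the following.
   - (a) Set $\sigma=(0,\dots,0)$. For each pair $r<s$, find by binary search the number $t$ of elements of $F_{rs}$ that are at least $x_r-x_s$. Add $t$ to $\sigma_r$ and $m-t$ to $\sigma_s$.
   - (b) If $T[\sigma]$ is empty, find the winners of all $m$ columns by brute force, and store them in $T[\sigma]$.
   - (c) For $j=1,\dots,m$, let $r$ be the $j$th index in $T[\sigma]$, and output $c_{ij}=x_r+b_{rj}$.

By (1), $t$ is the number of columns in which $r$ beats $s$, so step (a) computes $\sigma(x)$. The indices read in step (c) are the winners for a row with this score vector. By Lemma 1 they are also the winners for $x$, so the output is correct.

**EXAMPLE 1** Let $B$ have rows $(0,4,2)$, $(3,0,5)$ and $(6,2,0)$. Then $F_{12}=(-4,3,3)$, $F_{13}=(-2,-2,6)$ and $F_{23}=(-5,2,3)$. For the row $(0,0,3)$, the three searches return $2,3,2$, which gives $\sigma=(5,3,1)$. Brute force finds the winners $(1,2,1)$, and we store them. A later row $(2,1,5)$ also has $\sigma=(5,3,1)$, so we read off its minima as $(2+0,\ 1+0,\ 2+2)=(2,1,4)$.

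## 4 Analysis of computing time

Assume $n\ge 2^{10}$. Let $d\ge2$ be the largest integer with $d^{5d}\le n$, and let $m=d^3$. Then $d=\Theta(\log n/\log\log n)$, and

$$d^2\log m=O(m),\qquad m\le n,\qquad (dm)^d=d^{4d}\le n/d^2 .$$

In particular, a table address fits in one word. The steps of Algorithm S have the following costs.

- Step 1 takes $O(d^2m\log m+n)=O(nm)$ time.
- For each row, step (a), the table access and step (c) take $O(d^2\log m+m)=O(m)$ time.
- The brute force in step (b) takes $O(dm)$ time and runs at most once per table entry, hence at most $n/d^2$ times.

So Algorithm S takes $O(nm)$ time.

To multiply an $(n,d)$-matrix by a $(d,n)$-matrix, cut the latter into $\lceil n/m\rceil$ strips of $m$ columns, filling up the last strip with repeated columns. Run Algorithm S on each strip. An inner dimension smaller than $d$ is filled up in the same way, by repeating an inner index. This proves the following.

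**LEMMA 2** *For this $d$ and any $d'\le d$, the distance product of a real $(n,d')$-matrix and a real $(d',n)$-matrix can be computed in $O(n^2)$ time, together with a minimizing index for each entry.*

A product of two $(n,n)$-matrices is the entrywise minimum of $\lceil n/d\rceil$ such products, so it takes $O(n^3/d)$ time.

**THEOREM 1** *The distance product of two real $(n,n)$-matrices can be computed deterministically in $O(n^3\log\log n/\log n)$ time.*

## 5 Application to the all-pairs shortest path problem

The known equivalence of DMM and APSP now gives Takaoka's theorem. For completeness we derive it directly, by running Floyd's algorithm [7] on $d$ vertices at a time. Blocking of this kind is standard; see [13].

**THEOREM 2** *The APSP problem for a directed graph with $n$ vertices and non-negative real edge costs can be solved deterministically in $O(n^3\log\log n/\log n)$ time.*

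*Proof.* Give each missing edge a cost $W$ greater than the sum of all edge costs. Finite distances are unchanged, and a distance of at least $W$ means that there is no path in the original graph.

Let $D^t_{ij}$ be the least cost of a path from $i$ to $j$ whose intermediate vertices lie in $\{1,\dots,t\}$. Thus $D^0$ is the cost matrix with zero diagonal, and $D^n$ is the answer. Given $D^t$, let $u=\min\{t+d,n\}$ and $K=\{t+1,\dots,u\}$. For $i,k\in K$, Floyd's update

$$D^k_{ij}=\min\{D^{k-1}_{ij},\ D^{k-1}_{ik}+D^{k-1}_{kj}\} \tag{2}$$

refers only to rows in $K$. So it gives these rows of $D^u$ in $O(d^2n)=O(n^2)$ time.

For $i\notin K$, split a path at its first intermediate vertex in $K$, if it has one. This gives

$$D^u_{ij}=\min\Bigl\{D^t_{ij},\ \min_{k\in K}\{D^t_{ik}+D^u_{kj}\}\Bigr\}. \tag{3}$$

By Lemma 2, all values (3) can be computed in $O(n^2)$ time. After $\lceil n/d\rceil$ such rounds we have $D^n$. ∎

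The paths themselves can be recovered in the usual way. To guard against cycles of cost zero, replace each edge cost $c$ by the pair $(c,1)$. Add and subtract pairs componentwise and compare them lexicographically; all the arguments above remain valid. For each $(i,j)$, record the vertex $k$ that gave the last strict decrease in (2) or (3). If there is none, the edge $(i,j)$ is a shortest path. Otherwise $k\ne i,j$ and $D^n_{ij}=D^n_{ik}+D^n_{kj}$, and both parts have fewer edges than the whole. Expanding the two parts in turn lists a shortest path in time proportional to its number of edges.

## 6 Generalization to $k$ minima

For its application to maximum subarrays, [12] also needs the $k$ smallest of the sums $a_{ir}+b_{rj}$ for each $(i,j)$, in sorted order, where $1\le k\le n$. Lemma 1 already covers this, since the results of all matches determine the whole order of the players in each column.

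In step (b) we sort each column and store its first $\min\{k,d\}$ players. This costs $O(md\log d)$ per table entry, which is still $O(nm)$ per strip. Step (c) now takes $O(km)$ time per row. For each $(i,j)$, the list from each group of $d$ inner indices is merged in $O(k)$ time into a running list of the $k$ smallest sums. A last group of fewer than $d$ indices is sorted directly, in $O(n^2d\log d)$ time overall. The total time is $O(kn^3/d)=O(kn^3\log\log n/\log n)$.

## 7 Concluding remarks

A row plays $\binom d2m$ matches, but Lemma 1 shows that $d$ counters determine all their results. The ranks found in step (a) form about $d^2/2$ numbers, and using them directly as an address would restrict $d$ to about $(\log n/\log\log n)^{1/2}$. Adding them up player by player loses no information and allows $d=\Theta(\log n/\log\log n)$. This is the only idea needed beyond Fredman's trick and table look-up.

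The remaining factor $\log\log n$ is the number of bits in a score. We do not know whether an equally short argument removes it and so matches the bound of [2].
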